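\documentclass[final,3p]{elsarticle}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\journal{ }

\begin{document}

\begin{frontmatter}

\title{A short proof of the fictitious domain approximation\\ for a plate with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tiba and Murea approximate a simply supported plate, occupying a domain of class
$\mathcal{C}$, by two penalized second order equations in a fixed larger domain.
We prove the convergence of this approximation by means of two formulas: a minimum
of finitely many translates and a resolvent identity. The Hedberg-Keldys stability
property is proved rather than quoted, no partition of unity or subsequence is
needed, and the convergence obtained is strong in $H^1$. An example shows that the
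global $H^2$ regularity of the limit, included in the original statement, requires
an additional hypothesis.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Fixed domain methods in shape optimization replace a boundary value problem on an
unknown set $\Omega$ by a penalized problem on a given set $D\supset\Omega$. For
second order equations we refer to Neittaanm\"aki, Pennanen, Tiba \cite{NPT} and
Neittaanm\"aki, Tiba \cite{NT}. Simply supported plates are treated in Tiba, Murea
\cite{TM}. Their method rests on \cite[Proposition 2.1]{TM}, which states that the
penalized deflections converge to the true one when $\Omega$ is merely of class
$\mathcal{C}$.

The proofs known to us have an analytic part and a geometric part. The first
produces a limit that vanishes outside $\Omega$. In \cite{TM} it uses energy
estimates, weakly convergent subsequences, compact embeddings and a lemma of Lions.
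One may also invoke the monotone convergence theorem for quadratic forms, see Simon
\cite{Simon} and Hempel, Post \cite[Section 2]{HP}, or the abstract penalty method,
see Maury \cite{Maury}, which gives strong convergence as well. The second part
shows that the limit belongs to $H^1_0(\Omega)$. This is the Hedberg-Keldys
stability property, quoted in \cite{TM} from Neittaanm\"aki, Sprekels, Tiba
\cite{NST}. Its textbook proof cuts the function into pieces by a partition of
unity, moves each boundary piece inward, regularizes and reassembles; see Adams,
Fournier \cite[Theorem 5.29]{AF} and McLean \cite[Theorem 3.29]{McLean}.

Our purpose is to reduce each part to one formula. In the geometric part we keep
the classical inward translations, but we do not localize: we translate the whole
function in finitely many directions and take the minimum. This operation is the
erosion of mathematical morphology, Serra \cite{Serra}; we have not found it used
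for the stability property. In the analytic part we recognize the penalized problem
as the resolvent of a single bounded operator, and we borrow the classical argument
for the mean ergodic theorem, Yosida \cite[Ch.~VIII]{Yosida}. No weak limit is
taken, and the only compactness used is that of closed bounded plane sets.

Section 2 contains the statement and its complete proof. The rest of the paper is
not needed for it. In Section 3 we apply the same operators to regularized
characteristic functions and to the gradient of the cost. Section 4 gives three
examples, two of which show that statements in \cite{TM} have to be amended. We
work in $\mathbb{R}^2$, although the dimension plays no role in the proofs.

\section{The plate problem and its penalization}

Let $\Omega\subset D\subset\mathbb{R}^2$ be bounded open sets and let $f\in L^2(D)$
(a load given only on $\Omega$ may be extended in any way). Functions in $H^1_0$ are
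extended by zero, so that $H^1_0(\Omega)\subset H^1_0(D)\subset H^1(\mathbb{R}^2)$
are closed subspaces. The plate problem is
\begin{equation}\label{plate}
\Delta\Delta y=f\ \hbox{ in }\Omega,\qquad y=\Delta y=0\ \hbox{ on }\partial\Omega .
\end{equation}
As in the proof given in \cite{TM}, the boundary conditions mean that $y$ and
$z=-\Delta y$ belong to $H^1_0(\Omega)$. The weak solution is thus defined by the
uniquely solvable system
\begin{equation}\label{limit}
-\Delta z=f,\quad -\Delta y=z\ \hbox{ in }\Omega,\qquad y,z\in H^1_0(\Omega).
\end{equation}
With $H_\Omega$ the characteristic function of $\Omega$ and
$a_\epsilon=\frac1\epsilon(1-H_\Omega)$, the penalized system is
\begin{equation}\label{pen}
-\Delta z_\epsilon+a_\epsilon z_\epsilon=f,\quad
-\Delta y_\epsilon+a_\epsilon y_\epsilon=z_\epsilon\ \hbox{ in }D,\qquad
y_\epsilon,z_\epsilon\in H^1_0(D).
\end{equation}

The set $\Omega$ is of class $\mathcal{C}$ if it has the segment property: every
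point of $\partial\Omega$ has a neighborhood $U$ and a vector $\mathbf{e}$ such that
\begin{equation}\label{segment}
(\overline\Omega\cap U)+t\mathbf{e}\subset\Omega,\qquad 0<t<1 .
\end{equation}
Where $\Omega$ is locally the region above a continuous graph, a short upward vector
will do. We assume no regularity of $D$, and $\partial\Omega$ may touch $\partial D$.

Besides the Poincar\'e inequality in $H^1_0(D)$, we use three elementary facts about
$H^1(\mathbb{R}^2)$. None of them involves the regularity of a boundary.
\begin{itemize}
\item[(a)] $u(\cdot-\mathbf{h})\to u$ in $H^1$ as $\mathbf{h}\to0$.
\item[(b)] The minimum of finitely many $H^1$ functions is in $H^1$, and at almost
every point its value and gradient are those of one of these functions. This is the
rule $\nabla u^+=\chi_{\{u>0\}}\nabla u$, \cite[Lemma 7.6]{GT}.
\item[(c)] An $H^1$ function that vanishes a.e. outside a compact subset of $\Omega$
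is in $H^1_0(\Omega)$, by mollification, \cite[Lemma 9.5]{Brezis}.
\end{itemize}

\begin{proposition}\label{main}
Let $\Omega$ be of class $\mathcal{C}$. As $\epsilon\to0$, we have $z_\epsilon\to z$
and $y_\epsilon\to y$ strongly in $H^1_0(D)$. In particular, $y_\epsilon|_\Omega$
converges to the weak solution of (\ref{plate}) strongly in $H^1(\Omega)$ and in
$L^2(\Omega)$.
\end{proposition}

\textbf{Proof.} \emph{Step 1.} We show that
\begin{equation}\label{stab}
u\in H^1(\mathbb{R}^2),\quad u=0\hbox{ a.e. outside }\overline\Omega
\qquad\Longrightarrow\qquad u\in H^1_0(\Omega).
\end{equation}
At each boundary point, take for $U$ in (\ref{segment}) an open disc of radius $2r$
centered there, and shorten $\mathbf{e}$ so that $|\mathbf{e}|\le r$. Finitely many
of the concentric discs of radius $r$ cover $\partial\Omega$. Let $U_j$,
$\mathbf{e}_j$, $1\le j\le N$, be the corresponding data and put $\mathbf{e}_0=0$.
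Since $u=u^+-u^-$, we may assume $u\ge0$. For $0<t<1$, define
\begin{equation}\label{min}
u_t(\mathbf{x})=\min_{0\le j\le N}u(\mathbf{x}-t\mathbf{e}_j).
\end{equation}
This function vanishes a.e. outside the compact set
$K_t=\bigcap_{j=0}^N(\overline\Omega+t\mathbf{e}_j)\subset\overline\Omega$.
If a point $\mathbf{x}\in K_t$ lies in the $j$-th small disc, then
$\mathbf{x}-t\mathbf{e}_j\in\overline\Omega\cap U_j$, so $\mathbf{x}\in\Omega$ by
(\ref{segment}). Hence $K_t$ does not meet $\partial\Omega$, and
$u_t\in H^1_0(\Omega)$ by (b) and (c). As $u_t-u$ is the minimum of the functions
$u(\cdot-t\mathbf{e}_j)-u$, (b) and (a) give
$$
\|u_t-u\|_{H^1}^2\le\sum_{j=1}^N\|u(\cdot-t\mathbf{e}_j)-u\|_{H^1}^2\to0
\quad\hbox{as }t\to0 .
$$
This proves (\ref{stab}).

\emph{Step 2.} Give $V=H^1_0(D)$ the scalar product
$(u,v)=\int_D\nabla u\cdot\nabla v\,d\mathbf{x}$, with norm $\|\cdot\|$. Let $P$ be
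the orthogonal projection onto $H^1_0(\Omega)$, and define bounded operators
$G:L^2(D)\to V$ and $B:V\to V$ by
$$
(Gh,v)=\int_D hv\,d\mathbf{x},\qquad
(Bu,v)=\int_{D\setminus\Omega}uv\,d\mathbf{x},\qquad\forall v\in V .
$$
Since $B$ is symmetric and nonnegative, $R_\epsilon=(I+\frac1\epsilon B)^{-1}$ exists
and has norm at most one. The weak forms of (\ref{limit}) and (\ref{pen}) read
$$
z=PGf,\quad y=PGz,\qquad z_\epsilon=R_\epsilon Gf,\quad y_\epsilon=R_\epsilon Gz_\epsilon .
$$
By (\ref{stab}), $\ker B=H^1_0(\Omega)$. On $\ker B$ we have $R_\epsilon=I=P$.
On the range of $B$ we have $P=0$ and
\begin{equation}\label{res}
R_\epsilon Bw=\epsilon\,(w-R_\epsilon w)\to0 .
\end{equation}
The kernel and the range of the symmetric operator $B$ span a dense subspace of $V$,
and $\|R_\epsilon\|\le1$. Therefore $R_\epsilon u\to Pu$ for every $u\in V$. This
gives first $z_\epsilon\to z$ and then
\begin{equation}\label{last}
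y_\epsilon-y=R_\epsilon G(z_\epsilon-z)+(R_\epsilon-P)Gz\to0 .\quad\Box
\end{equation}

\begin{remark}\label{rem:compare}
In \cite[Proposition 2.1]{TM} the convergence is stated to be strong in
$L^2(\Omega)$ and weak in $H^1_0(\Omega)$. As no boundary condition is imposed on
$y_\epsilon$ along $\partial\Omega$, the latter is to be read in $H^1(\Omega)$. Both
assertions are contained in Proposition \ref{main}.

That statement also places $y$ in $H^2(\Omega)$. In class $\mathcal{C}$ this is
false (Example 1 below), and it is the only clause we have left out. It holds when
$\Omega$ is convex or of class $\mathcal{C}^{1,1}$, since every function of
$H^1_0(\Omega)$ with Laplacian in $L^2(\Omega)$ then belongs to $H^2(\Omega)$,
\cite[Ch.~2 and 3]{Grisvard}. In all cases, (\ref{limit}) gives
$$
\int_\Omega\Delta y\,\Delta v\,d\mathbf{x}
=\int_\Omega\nabla z\cdot\nabla v\,d\mathbf{x}
=\int_\Omega fv\,d\mathbf{x},\qquad\forall v\in H^2(\Omega)\cap H^1_0(\Omega).
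$$
So, whenever the limit lies in $H^2(\Omega)$, it is also the variational solution of
(\ref{plate}) in $H^2(\Omega)\cap H^1_0(\Omega)$.
\end{remark}

\begin{remark}
Formula (\ref{min}) is specific to first order Sobolev spaces, whereas partitions of
unity work for any order. Nothing is lost here, because (\ref{limit}) and (\ref{pen})
consist of second order equations.
\end{remark}

\section{Regularized problems and their gradient}

For optimization, $H_\Omega$ is replaced by a regularization, which changes the
weight $a_\epsilon$. For $0\le a\in L^\infty(D)$ we write $B_au=G(au)$. This is again
a bounded, symmetric and nonnegative operator in $V$.

\begin{corollary}\label{cor}
Proposition \ref{main} holds for any weights $0\le a_\epsilon\in L^\infty(D)$ such
that $a_\epsilon\to0$ locally uniformly in $\Omega$ and $a_\epsilon\to+\infty$ locally
uniformly in $D\setminus\overline\Omega$.
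\end{corollary}

\textbf{Proof.} Now $R_\epsilon=(I+B_{a_\epsilon})^{-1}$. In view of
$\|R_\epsilon\|\le1$ and (\ref{last}), it is enough to check $R_\epsilon u\to Pu$ on a
set with dense span. We take the functions $\varphi\in\mathcal{C}_0^\infty(\Omega)$
and $G\psi$, $\psi\in\mathcal{C}_0^\infty(D\setminus\overline\Omega)$. An element of
$V$ orthogonal to all $G\psi$ is in $H^1_0(\Omega)$ by (\ref{stab}), so it is zero if
it is also orthogonal to all $\varphi$.

We have $P\varphi=\varphi$ and
$R_\epsilon\varphi-\varphi=-R_\epsilon G(a_\epsilon\varphi)\to0$. Next, $PG\psi=0$,
and $u_\epsilon=R_\epsilon G\psi$ satisfies, for small $\epsilon$,
$$
\|u_\epsilon\|^2=\int_D(\psi u_\epsilon-a_\epsilon u_\epsilon^2)\,d\mathbf{x}
\le\int_{\mathrm{supp}\,\psi}\frac{\psi^2}{4a_\epsilon}\,d\mathbf{x}\to0 .\quad\Box
$$

\medskip

In \cite{NT}, \cite{TM} the geometry is described by a function
$g\in\mathcal{C}(\overline D)$, through
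$\Omega_g=\mathrm{int}\{\mathbf{x}\in D;\ g(\mathbf{x})\ge0\}$. The weight is
$a_\epsilon=\frac1\epsilon(1-H^\epsilon(g))$, where
$H^\epsilon(r)=1-\frac12e^{-r/\epsilon}$ for $r\ge0$ and
$H^\epsilon(r)=\frac12e^{r/\epsilon}$ for $r<0$. Thus
$a_\epsilon=\frac1{2\epsilon}e^{-g/\epsilon}$ in $\Omega_g$ and
$a_\epsilon\ge\frac1{2\epsilon}$ elsewhere. Corollary \ref{cor} applies if $\Omega_g$
is of class $\mathcal{C}$ and $g>0$ in $\Omega_g$.

For completeness, we recover \cite[Propositions 3.1 and 3.2]{TM} by the usual
differentiation of an inverse. Fix $\epsilon$, a measurable set $E\subset D$ and
$y_d\in L^2(D)$. Put $T=(I+B_{a_\epsilon})^{-1}G$, so that $z_\epsilon=Tf$ and
$y_\epsilon=Tz_\epsilon$.

\begin{proposition}
The states $z_\epsilon,y_\epsilon\in H^1_0(D)$ are Fr\'echet differentiable functions
of $g\in\mathcal{C}(\overline D)$. With $m=\frac1\epsilon(H^\epsilon)'(g)v$, their
derivatives in the direction $v$ are $u=T(mz_\epsilon)$ and $w=T(u+my_\epsilon)$.
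The derivative of $\frac12\int_E(y_\epsilon-y_d)^2d\mathbf{x}$ is
$$
\int_D m\,(y_\epsilon p+z_\epsilon q)\,d\mathbf{x},\qquad
p=T\big(\chi_E(y_\epsilon-y_d)\big),\quad q=Tp .
$$
\end{proposition}

\textbf{Proof.} As $H^\epsilon$ is of class $\mathcal{C}^1$, the map
$g\mapsto a_\epsilon$ is differentiable in $\mathcal{C}(\overline D)$, with derivative
$-m$ in the direction $v$. The map $a\mapsto B_a$ is linear and bounded, so the rule
$d(A^{-1})=-A^{-1}(dA)A^{-1}$ shows that the derivative of $T$ is the operator
$h\mapsto T(m\,Th)$. This gives $u$ and $w$. Since $T$ is symmetric in $L^2(D)$,
$$
\int_E(y_\epsilon-y_d)w\,d\mathbf{x}=\int_Dp\,(u+my_\epsilon)\,d\mathbf{x}
=\int_Dm\,(z_\epsilon q+y_\epsilon p)\,d\mathbf{x}.\quad\Box
$$

\section{Examples}

\textbf{Example 1.}

The limit need not belong to $H^2(\Omega)$. This is an instance of the Sapondzhyan
paradox, studied in Nazarov, Sweers \cite{NS}. In polar coordinates, let
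$\Omega=\{0<r<1,\ 0<\theta<\frac{3\pi}2\}$, which is Lipschitz and hence of class
$\mathcal{C}$. The function $s=r^{2/3}\sin\frac{2\theta}3$ satisfies $\Delta s=0$,
$\Delta(r^2s)=\frac{20}3s$ and $\Delta(r^4s)=\frac{64}3r^2s$. Consequently
$$
y=(11-16r^2+5r^4)\,s,\qquad z=\frac{320}3(1-r^2)\,s,\qquad f=\frac{6400}9\,s
$$
satisfy $-\Delta y=z$ and $-\Delta z=f$ in $\Omega$. Both $y$ and $z$ are in
$H^1(\Omega)\cap\mathcal{C}(\overline\Omega)$ and vanish on $\partial\Omega$, so they
are in $H^1_0(\Omega)$. By Proposition \ref{main}, $y_\epsilon\to y$. However,
$$
\partial_r^2y=-\frac{22}9\,r^{-4/3}\sin\frac{2\theta}3+O(r^{2/3})
$$
is not square integrable near the origin.

\bigskip

\textbf{Example 2.}

The corollary that follows Proposition 2.1 in \cite{TM} assumes only that the
regularizations $H^\epsilon$ tend to $H_\Omega$ in $L^p$. Some further condition, such
as the one in Corollary \ref{cor}, is necessary. Indeed, if $0\le H^\epsilon\le1$ and
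$H^\epsilon\to H_\Omega$ in $L^p$, the same is true of $(1-\sqrt\epsilon)H^\epsilon$,
$\epsilon<1$. For this second family, $a_\epsilon\ge\epsilon^{-1/2}$ throughout $D$.
Testing the two equations (\ref{pen}) with $z_\epsilon$ and $y_\epsilon$ gives
$$
\|y_\epsilon\|_{L^2(D)}\le\sqrt\epsilon\,\|z_\epsilon\|_{L^2(D)}\le\epsilon\,\|f\|_{L^2(D)} ,
$$
so $y_\epsilon\to0$ for every load.

\bigskip

\textbf{Example 3.}

The holes may touch. The geometry enters the proof of Proposition \ref{main} only
through the existence of vectors $\mathbf{e}_j$ for which $K_t\subset\Omega$. This
property passes to finite intersections of open sets, by joining the lists of
vectors. Hence the same proof covers every finite intersection of bounded open sets
of class $\mathcal{C}$, for instance
$$
\Omega=\{|\mathbf{x}|<3,\ |\mathbf{x}-(1,0)|>1\}\cap\{|\mathbf{x}|<3,\ |\mathbf{x}+(1,0)|>1\}.
$$
Here no single direction works at the origin. If (\ref{segment}) held there, we would
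have $t\mathbf{e}\in\Omega$, then $-t\mathbf{e}\in\Omega\cap U$ for small $t$ by
symmetry, and finally $0\in\Omega$, which is false. For other stability results on
sets that fail to be of class $\mathcal{C}$ at exceptional points, see Chandler-Wilde,
Hewett, Moiola \cite{CHM}.

\end{document}
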